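\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inprod}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Which Invariances Can a Kernel Prober Encode?}
\author{Claude}
\date{Autonomous unpublished manuscript}

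\begin{document}
\maketitle

\begin{abstract}
Learned representations are usually determined only up to a class of transformations, which a distance between representations should ignore. The Uniform Kernel Prober (UKP) compares representations through kernel ridge regression, and was proposed so that this class could be selected through the kernel. We determine when this is possible for classes defined by a group of Jacobians. Let $G$ be a closed group of invertible matrices, and consider representations with bounded, compactly supported densities. We prove that some universal kernel makes the normalized UKP distance vanish, as the ridge parameter tends to zero, under every piecewise smooth change of variables with Jacobian in $G$, if and only if $G$ is amenable. Thus one fixed kernel can ignore all neuron-wise nonlinearities, or all autoregressive flows, while detecting every other change of variables. If $G$ is not amenable, one random change of variables makes a representation look almost unrelated to itself for every universal kernel. We also compute the limit for the Laplace kernel under piecewise affine maps, where it counts the orderings that make the Jacobian triangular. Finally, we show that invariance in the worst case over tasks and ridge parameters is governed by the volume growth of $G$.
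\end{abstract}

\section{Introduction}

Deciding whether two trained models have learned the same features is a basic step in model comparison, and every answer presupposes a class of transformations that are to be ignored \citep{kornblith,williams}. The common measures ignore rotations, and some also ignore rescalings or all affine maps. The ambiguities of learned representations are often different, and often nonlinear. The neurons of a ReLU network can be permuted and rescaled individually \citep{godfrey}. Independent latent factors can at best be recovered up to their order and a nonlinear function of each one \citep{hp}. Autoregressive flows with a common ordering of the variables produce representations that differ by a triangular diffeomorphism \citep{flows}.

\citet{ukp} introduced the Uniform Kernel Prober (UKP), a kernel version of the GULP distance of \citet{gulp}. It compares two representations through the kernel ridge regression predictors built on them. Its main motivation is that a user should be able to impose the desired invariances simply by choosing the kernel. Their Corollary~1 shows that the distance inherits the symmetries of the kernel, but leaves open which classes of transformations can be obtained in this way.

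If exact invariance is required, the only matrix groups available to a universal kernel are the compact ones, which excludes all three examples above. Much more becomes possible as the ridge parameter tends to zero, the regime in which a universal kernel fits every task. In this work we find the exact boundary. Our results are the following.
\begin{enumerate}
\item A closed matrix group $G$ can be encoded by a kernel, together with all nonlinear maps whose Jacobians lie in $G$, if and only if $G$ is amenable (Theorem~\ref{thm:main}). The kernel is explicit and does not depend on the data. The impossibility statement is non-asymptotic and covers every kernel, including kernels adapted to the law of the representation.

\item The kernels discriminate sharply. For one of them, the normalized distance converges to the probability that the Jacobian is not triangular. For another, the limit is zero exactly when the Jacobian only permutes and rescales neurons (Theorem~\ref{thm:flags}). These limits can be estimated from unlabelled data, without access to Jacobians (Corollary~\ref{cor:est}).

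\item The Laplace kernel suggested by \citet{ukp} already has a non-compact group of hidden invariances. We compute its limit for all piecewise affine maps (Theorem~\ref{thm:laplace}).

\item Translation-invariant kernels with a positive spectral density can be nearly invariant under a compactly generated matrix group, uniformly over tasks, distributions and ridge parameters, if and only if the group has subexponential growth (Theorem~\ref{thm:growth}).
\end{enumerate}

Section~\ref{sec:setup} fixes the definitions, and Section~\ref{sec:properties} constructs the kernels and states the theorems. Section~\ref{sec:estimation} treats estimation and discusses earlier work. All proofs are collected in Appendix~\ref{sec:proofs}.

\section{Problem setup}\label{sec:setup}

Let $X\sim P_X$ be the input, and let $\phi,\psi:\R^d\to\R^k$ be representations. A kernel $K$ on $\R^k$ is always assumed to be symmetric, positive definite, bounded and continuous. It is \emph{universal} if its reproducing kernel Hilbert space (RKHS) is dense in the continuous functions on every compact set. Let $\mathcal T_\phi$ be the integral operator on $L^2(P_X)$ with kernel $K(\phi(x),\phi(x'))$. Population kernel ridge regression with parameter $\lambda>0$ maps a regression function $\eta$ to $R_{\lambda,\phi}\eta$, where
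\[
R_{\lambda,\phi}=\sigma(\mathcal T_\phi/\lambda),\qquad \sigma(x)=\frac{x}{1+x}.
\]
We write $\norm{\cdot}_2$ for both $L^2$ and Hilbert--Schmidt norms.

Two quantities must be distinguished. Definition~1 of \citet{ukp} is the worst-case disagreement $\norm{R_{\lambda,\phi}-R_{\lambda,\psi}}_{\op}$. Their trace formula, estimator and experiments concern the upper bound $\norm{R_{\lambda,\phi}-R_{\lambda,\psi}}_2$. Their Lemma~1 identifies the two, but its proof exchanges a supremum and an expectation, and they differ in general. We return to the operator norm in Theorem~\ref{thm:growth}. Elsewhere we use the Hilbert--Schmidt norm, normalized because $\norm{R_{\lambda,\phi}}_2$ diverges as $\lambda\to0$.

\begin{definition}
The normalized squared UKP distance is
\[
\Delta_{\lambda,K}(\phi,\psi)=\frac{\norm{R_{\lambda,\phi}-R_{\lambda,\psi}}_2^2}{\norm{R_{\lambda,\phi}}_2^2+\norm{R_{\lambda,\psi}}_2^2}\in[0,1].
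\]
\end{definition}

If $\phi(X)$ and $\psi(X)$ are independent, then $\inprod{R_{\lambda,\phi},R_{\lambda,\psi}}\le1$. Hence $1$ is the limiting value for unrelated representations.

\begin{definition}\label{def:encode}
A representation $\phi$ is \emph{regular} if $U=\phi(X)$ has a bounded Lebesgue density $p$ with bounded support. A \emph{reparametrization} of a regular $\phi$ is a $C^2$ diffeomorphism $h$ between open subsets of $\R^k$ such that $U$ lies in its domain almost surely and $h\circ\phi$ is regular. For a closed subgroup $G$ of $\GL_k=\GL_k(\R)$, we call $h$ a \emph{$G$-reparametrization} if $Dh(U)\in G$ almost surely. A kernel $K$ \emph{encodes} $G$ if
\[
\lim_{\lambda\to0}\Delta_{\lambda,K}(\phi,h\circ\phi)=0
\]
for every input distribution, every regular $\phi$ and every $G$-reparametrization $h$.
\end{definition}

The domain of $h$ need not be connected, so $h$ may have kinks or jumps along a closed null set. We call $h$ \emph{piecewise affine} if $Dh$ is locally constant, and we write $J=|\det Dh|$.

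A \emph{flag} is a chain of subspaces $F=(F_1\subset\dots\subset F_k=\R^k)$ with $\dim F_j=j$. The flags form a compact space $\Fl_k$ on which $\GL_k$ acts. The flag of an invertible matrix consists of the spans of its first $j$ columns. A locally compact group is \emph{amenable} if each of its continuous actions on a compact space preserves a probability measure. We use the following classical criterion \citep{furstenberg,moore,zimmer}:
\begin{equation}\label{eq:moore}
\text{a closed $G\le\GL_k$ is amenable}\iff\text{$G$ preserves a probability measure on $\Fl_k$.}
\end{equation}
Compact groups and solvable groups are amenable, and amenability passes to closed subgroups and to extensions. Thus the triangular matrices, the monomial matrices (one nonzero entry in each row and column) and the nonzero multiples of orthogonal matrices form amenable groups. The group $\SL_2(\R)$ is not amenable.

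\section{Invariance properties of $\Delta_{\lambda,K}$}\label{sec:properties}

We begin with the elementary fact that exact invariance is restrictive. See Section~\ref{pf:exact} for the proof.

\begin{proposition}\label{prop:exact}
Let $G\le\GL_k$ be closed and $\lambda>0$. Some universal kernel satisfies $\Delta_{\lambda,K}(\phi,A\phi)=0$ for all regular $\phi$ and all $A\in G$ if and only if $G$ is compact.
\end{proposition}

To study $\lambda\to0$, put $t=1/\lambda$ and $\check a(v)=(2\pi)^{-k}\int a(\xi)e^{i\xi\cdot v}d\xi$. Consider a kernel $K(u,u')=\check W(u-u')$ whose spectral density $W$ is positive, even and integrable. Such a kernel is universal \citep{sfl}. For $A\in\GL_k$, the kernel $K(Au,Au')$ has spectral density
\[
W_A(\xi)=|\det A|^{-1}W(A^{-\top}\xi),
\]
the image of $W$ under $\xi\mapsto A^\top\xi$. We use the subscript $A$ in the same way for other functions. Set
\[
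b_t=\sigma(tW),\qquad \kappa_t=\check b_t,\qquad N(t)=\vol\{tW>1\},
\]
and consider the following conditions, with limits taken as $t\to\infty$.
\begin{itemize}
\item[(A1)] $W(\xi+\eta)\le C(1+|\eta|)^C\,W(\xi)$ for some $C$ and all $\xi,\eta$.
\item[(A2)] $N(ct)/N(t)\to c^\gamma$ for some $\gamma\in(0,1]$ and all $c>0$.
\item[(A3)] $\int_{|v|>r}\kappa_t(v)^2dv=o(N(t))$ for all $r>0$.
\item[(A4)] $\norm{(\kappa_t\circ\Phi)|\det D\Phi|^{1/2}-\kappa_t}_2^2=o(N(t))$ for every $C^2$ diffeomorphism $\Phi$ between open sets with $\Phi(0)=0$ and $D\Phi(0)=I$. The first term is extended by zero outside the domain of $\Phi$.
\end{itemize}
Under these conditions the distance depends on $h$ only through its Jacobian.

\begin{proposition}\label{prop:local}
Assume (A1)--(A3). Let $h$ be a reparametrization of a regular $\phi$, and suppose that $h$ is piecewise affine or that (A4) holds. Then
\begin{align}
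(2\pi)^k\inprod{R_{\lambda,\phi},R_{\lambda,h\circ\phi}}
&=\iint\sigma\big(tp(u)W(\xi)\big)\,\sigma\big(tp(u)W_{Dh(u)}(\xi)\big)\,d\xi\,du+o(N(t)),\label{eq:cross}\\
(2\pi)^k\norm{R_{\lambda,\phi}}_2^2&=c_\gamma N(t)\int p^\gamma+o(N(t)),\label{eq:norm}
\end{align}
where $c_\gamma=\gamma\int_0^\infty\sigma(x)^2x^{-\gamma-1}dx$. For large $t$, the inner integral in \eqref{eq:cross} divided by $N(t)$ is bounded by a fixed integrable function of $u$.
\end{proposition}

Section~\ref{pf:local} contains the proof. We now attach a kernel to each probability measure $m$ on $\Fl_k$. Let $O$ be a random orthogonal matrix whose flag has law $m$. Independently of $O$, let $y_1=0$ and let the increments $y_{i+1}-y_i$ be independent and uniform on $[1,1+1/k]$. For $s\ge0$ define
\begin{equation}\label{eq:as}
C_s=O\diag(e^{sy_1},\dots,e^{sy_k}),\qquad a_s(\xi)=\E\left[|\det C_s|^{-1}\,|C_s^{-1}\xi|^{-k}\right].
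\end{equation}
Let $d\theta$ be the uniform probability measure on the unit sphere $\Sph$. On $\Sph$, the function $a_s$ is the density of the direction of $C_sz$, where $z$ is an independent standard Gaussian vector. Likewise $(a_s)_A$ is the density of the direction of $A^\top C_sz$. Let $K_m$ be the kernel with spectral density
\begin{equation}\label{eq:Wm}
W(\xi)=\tau^{-2}\,a_{\tau^{1/3}}(\xi),\qquad \tau=\log|\xi|\ge1,
\end{equation}
extended to $|\xi|<e$ as a positive, even, $C^1$ function. This density is integrable because $\int_1^\infty\tau^{-2}d\tau<\infty$.

The kernel is as rough as continuity allows, up to logarithms, and this removes all dependence on scale. Its angular part concentrates along the flags, slowly enough that curvature of $h$ is not detected. The next lemma, proved in Section~\ref{pf:angular}, makes this precise.

\begin{lemma}\label{lem:angular}
Let $\Lambda(x,y)=xy\log(x/y)/(x-y)$, with $\Lambda(x,x)=x$, and let $s=(k^{-1}\log t)^{1/3}$. For every reparametrization $h$ of a regular $\phi$,
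\[
\Delta_{\lambda,K_m}(\phi,h\circ\phi)=1-\E\int_\Sph\Lambda\big(a_s,(a_s)_{Dh(U)}\big)\,d\theta+o(1)\qquad(\lambda\to0).
\]
\end{lemma}

The following dichotomy is our main result.

\begin{theorem}\label{thm:main}
A closed subgroup $G\le\GL_k$ is encoded by some universal kernel if and only if it is amenable. More precisely:
\begin{enumerate}
\item If $G$ is amenable and $m$ is a $G$-invariant probability measure on $\Fl_k$, then $K_m$ encodes $G$. If $G$ is maximal among closed amenable subgroups, then every other reparametrization satisfies $\liminf_{\lambda\to0}\Delta_{\lambda,K_m}(\phi,h\circ\phi)>0$.
\item Suppose that $G$ is not amenable, and let $U=\phi(X)$ be uniform on $[0,1]^k$. For every $\varepsilon>0$ there are a constant $C$ and a random piecewise affine $G$-reparametrization $h$, which preserves the law of $U$, such that
\[
\E\,\Delta_{\lambda,K}(\phi,h\circ\phi)\ge1-\varepsilon-\frac{C}{\norm{R_{\lambda,\phi}}_2^2}
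\]
for every $\lambda>0$ and every kernel $K$ with $\mathcal T_\phi\ne0$.
\end{enumerate}
\end{theorem}

We prove the theorem in Section~\ref{pf:main}. It shows that a kernel can ignore the infinite-dimensional group of triangular diffeomorphisms, but cannot ignore arbitrary area-preserving mixing of even two neurons. Since $h(U)$ and $U$ have the same law in part~2, the bound also holds when the kernel is chosen as a function of $\lambda$ and of the law of the representation, as with whitening or the median heuristic.

The maps in part~2 have jumps, and we use this to treat arbitrary kernels. For kernels satisfying (A1)--(A3), the proof shows that a random linear map in $G$ already gives $\liminf_{\lambda\to0}\E\Delta_{\lambda,K}\ge1-\varepsilon$.

For a finite set of flags the limit has a closed form, derived in Section~\ref{pf:flags}.

\begin{theorem}\label{thm:flags}
Let $m$ be uniform on a finite set $\mathcal F\subset\Fl_k$, and let $F\sim m$ be independent of $U$. For every reparametrization $h$ of a regular $\phi$,
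\[
\lim_{\lambda\to0}\Delta_{\lambda,K_m}(\phi,h\circ\phi)=\Prob\big(Dh(U)F\notin\mathcal F\big).
\]
\end{theorem}

If $\mathcal F$ contains only the flag of the identity matrix, the limit is the probability that $Dh(U)$ is not upper triangular. Next, call the $k!$ flags of the permutation matrices \emph{coordinate flags}, and let $\ord(A)$ be the number of them that $A$ maps to coordinate flags. For triangular $A$, this is the number of topological orderings of the graph formed by its nonzero off-diagonal entries. If $\mathcal F$ is the set of coordinate flags, the limit is $1-\E\ord(Dh(U))/k!$, which vanishes exactly when $Dh(U)$ is almost surely monomial. When the domain of $h$ is convex and $p$ is positive on it, this means that $h_i(u)=f_i(u_{\pi(i)})$ for a permutation $\pi$ and scalar functions $f_i$.

The same count appears for a standard kernel.

\begin{theorem}\label{thm:laplace}
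Let $K(u,u')=\exp(-\beta\norm{u-u'}_1)$ with $\beta>0$. For every piecewise affine reparametrization $h$ of a regular $\phi$,
\[
\lim_{\lambda\to0}\Delta_{\lambda,K}(\phi,h\circ\phi)
=1-\frac{\displaystyle\int\frac{\ord(Dh)}{k!}\,\frac{4\sqrt J}{1+\sqrt J}\,\sqrt p\;du}{\displaystyle\int\big(1+\sqrt J\big)\sqrt p\;du}.
\]
The limit is zero if and only if $Dh(U)$ is almost surely monomial with determinant $\pm1$.
\end{theorem}

For example, the limit is $0$ for $\diag(10^6,10^{-6})$. It is $1/2$ for the shear $u_2\mapsto u_2+cu_1$ with any $c\neq0$, and it is $1$ for a rotation with no zero entries when $k\ge2$. The computation is carried out in Section~\ref{pf:laplace}.

Finally, we consider the worst-case distance, which leads to a different class of groups. Define
\[
\varepsilon(K,A)=\sup\norm{R_{\lambda,\phi}-R_{\lambda,A\phi}}_{\op},
\]
where the supremum is over all $\lambda>0$ and all laws of $\phi(X)$. Let $\mathcal K$ be the set of translation-invariant kernels with an integrable, almost everywhere positive spectral density.

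\begin{theorem}\label{thm:growth}
If $K\in\mathcal K$ has spectral density $W$, then
\[
\varepsilon(K,A)=\tanh\Big(\tfrac14\norm{\log(W_A/W)}_\infty\Big).
\]
Let the closed group $G\le\GL_k$ be generated by a compact symmetric neighborhood $S$ of its identity, and let $\omega=\limsup_{j}j^{-1}\log\mathrm{Haar}(S^j)$ be its growth exponent. Then
\[
\tanh\frac{\omega}{4k}\le\inf_{K\in\mathcal K}\,\sup_{A\in S}\varepsilon(K,A)\le\tanh\frac\omega4.
\]
\end{theorem}

The argument is given in Section~\ref{pf:growth}. The infimum is zero for the monomial group, which has polynomial growth. For $k\ge2$ it is positive for the triangular group, which is amenable but grows exponentially.

\section{Statistical estimation of the limits}\label{sec:estimation}

Given i.i.d.\ inputs $X_1,\dots,X_n$, let $K_{n,\phi}$ be the Gram matrix of $\phi$ and put $\hat R_{\lambda,\phi}=K_{n,\phi}(K_{n,\phi}+n\lambda I)^{-1}$. Define $\hat\Delta_{\lambda,K}$ by replacing $R$ with $\hat R$ in the definition of $\Delta_{\lambda,K}$. Its numerator is the square of the estimator of \citet{ukp}. Their concentration bound gives the following consequence (Section~\ref{pf:est}).

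\begin{corollary}\label{cor:est}
Let $K$ be universal and let $\phi,\psi$ be regular. If $\lambda_n\to0$ and $n\lambda_n^6\to\infty$, then
$\hat\Delta_{\lambda_n,K}(\phi,\psi)-\Delta_{\lambda_n,K}(\phi,\psi)\to0$ in probability. In particular, the limits in Theorems~\ref{thm:flags} and~\ref{thm:laplace} are estimated consistently from two Gram matrices.
\end{corollary}

\subsection{Relation to other comparison measures}

Existing measures usually obtain non-compact invariances by normalizing the data. Canonical correlation analysis whitens them, and GULP reduces to it at $\lambda=0$ \citep{gulp}. The measures of \citet{godfrey} normalize each neuron. Shape metrics optimize over a group \citep{williams}, and \citet{cayco} compare pullback Riemannian metrics directly. Averaging a kernel over a group in each argument \citep{haasdonk,giacofci} identifies all points of an orbit, so the result is not universal. The closest impossibility result that we know is Theorem~1 of \citet{kornblith}. It concerns invariance to all linear maps when the width is at least the sample size, whereas Theorem~\ref{thm:main} holds at the population level. We know of no earlier characterization of the non-compact groups that a kernel can encode.

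Proposition~\ref{prop:local} belongs to the theory of eigenvalue asymptotics and equivalent kernels \citep{widom,silverman}. \citet{pbv} describe the diagonal of $R_{\lambda,\phi}$ for Sobolev-type kernels, and leave the $\ell_1$ Laplace kernel to future work. We need the whole operator in Hilbert--Schmidt norm, for spectral densities that become arbitrarily anisotropic.

The group-theoretic ideas are classical. The densities \eqref{eq:as} give a concrete form of the amenability of the action on flags \citep{zimmer}. Part~2 of Theorem~\ref{thm:main} uses the spectral criterion of \citet{kesten} and the mechanism behind the planar paradox of \citet{vn} and the expanders of \citet{margulis}. Almost invariant measures on pairs of nearby points also appear in \citet{ioana}.

\section{Conclusion and future work}

The invariances available through the choice of kernel depend on the sense in which invariance is required. Exact invariance corresponds to compactness, uniform approximate invariance to subexponential growth, and invariance in the limit $\lambda\to0$ to amenability. The last notion includes large nonlinear classes, and beyond it no kernel succeeds.

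Our limit theorems assume that the representation has a density. Extending them to representations on lower-dimensional manifolds would make them applicable to wide networks. We have also made no attempt to obtain fast convergence, since the anisotropy parameter of $K_m$ grows only as a power of $\log(1/\lambda)$. The best trade-off between invariance and sample size remains open.

\appendix

\section{Proofs}\label{sec:proofs}

Constants $C$ may change from line to line and never depend on $t$. The function $\sigma$ is concave and $1$-Lipschitz on $[0,\infty)$. It is also operator monotone, because $\sigma(B)=I-(I+B)^{-1}$.

\subsection{Proof of Proposition \ref{prop:exact}}\label{pf:exact}

\begin{proof}
A compact group preserves a Euclidean norm, and the Gaussian kernel of that norm is invariant and universal.

Conversely, $\Delta_{\lambda,K}(\phi,A\phi)=0$ implies $\mathcal T_\phi=\mathcal T_{A\phi}$. Taking $U$ uniform on large cubes and using continuity gives $K(Au,Av)=K(u,v)$ for all $u,v$. If $G$ is not compact, it is unbounded, so there are $A_j\in G$ and $u_j\to0$ with $A_ju_j\to u\neq0$. Then
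\[
K(u,u)-2K(u,0)+K(0,0)=\lim_j\big[K(u_j,u_j)-2K(u_j,0)+K(0,0)\big]=0.
\]
Hence the RKHS does not separate $u$ from $0$, and $K$ is not universal.
\end{proof}

\subsection{Proof of Proposition \ref{prop:local}}\label{pf:local}

\begin{proof}
Let $\Op(w)$ denote convolution with $\check w$ on $L^2(\R^k)$. Up to null spaces, the isometry $f(U)\mapsto\sqrt pf$ identifies $t\mathcal T_\phi$ with $B=\sqrt p\Op(tW)\sqrt p$. Let $r_p$ be the integral kernel of $\sigma(B)$. The density $q$ of $h(U)$ satisfies $q(h(u))J(u)=p(u)$, so
\begin{equation}\label{eq:inner}
\inprod{R_{\lambda,\phi},R_{\lambda,h\circ\phi}}=\iint r_p(u,u')\,r_q(h(u),h(u'))\sqrt{J(u)J(u')}\,du\,du'.
\end{equation}

We have $\vol\{tW>x\}=N(t/x)$. Potter's bound \citep[Theorem~1.5.6]{bgt} gives $N(t/x)\le2x^{-3/2}N(t)$ for $x\le1$ and large $t$. Together with (A2), this shows that every continuous $f$ with $|f(x)|\le C\min(1,x^2)$ satisfies
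\begin{equation}\label{eq:rv}
\frac1{N(t)}\int f(tW(\xi))\,d\xi\longrightarrow\gamma\int_0^\infty f(x)\,x^{-\gamma-1}dx.
\end{equation}
In the first two steps we prove, with $\kappa_0=0$, that
\begin{equation}\label{eq:frozen}
\iint\big|r_p(u,u+v)-\kappa_{tp(u)}(v)\big|^2dv\,du=o(N(t)).
\end{equation}

\emph{Step 1: truncating the spectral density.} Fix $M\ge1$ and write $tW=w_1+w_2$, where
\[
w_1=Mb_{t/M},\qquad w_2=\frac{(tW)^2}{M+tW}.
\]
Put $B_i=\sqrt p\Op(w_i)\sqrt p$. These operators are positive and trace class. Since $0\preceq\sigma(B)-\sigma(B_1)\preceq I$ and $(I+B)^{-1}\preceq(I+B_i)^{-1}$,
\[
\norm{\sigma(B)-\sigma(B_1)}_2^2\le\Tr\sigma(B)-\Tr\sigma(B_1)\le\Tr\sigma(B_2).
\]

Choose $\chi\in C_c^\infty$ with $\chi\ge\sqrt p$, supported in a cube $Q$. The eigenvalues of $B_2$ are at most those of $\chi\Op(w_2)\chi$. The functions $|Q|^{-1/2}e^{i\xi\cdot u}$ form an orthonormal basis of $L^2(Q)$ when $\xi$ runs through any translate of the dual lattice of $Q$. The corresponding diagonal entries of $\chi\Op(w_2)\chi$ are
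\[
(2\pi)^{-k}|Q|^{-1}\int w_2(\xi+\eta)|\hat\chi(\eta)|^2d\eta\le Cw_2(\xi).
\]
This uses (A1), and $C$ does not depend on $M$, because multiplying $W$ by $c\ge1$ multiplies $w_2$ by at most $c^2$. Apply Jensen's inequality to each basis vector, and average over the translates of the lattice. Since $\sigma(w_2)\le\min(1,(tW)^2/M)$, \eqref{eq:rv} gives, for large $t$,
\begin{equation}\label{eq:trunc}
\Tr\sigma(B_2)\le C\int\sigma(w_2)\,d\xi\le CM^{-\gamma/2}N(t).
\end{equation}

\emph{Step 2: freezing the density.} For $f$ bounded with bounded support, (A3) and the continuity of translation in $L^2$ give
\begin{equation}\label{eq:comm}
\norm{[f,\Op(b_{ct})]}_2^2=\int\kappa_{ct}(v)^2\norm{f-f(\cdot+v)}_2^2\,dv=o(N(t))\qquad(c>0).
\end{equation}
The same estimate holds for $w_1$, and for $\sigma(cw_1)$, which is a constant multiple of $b_{(c+1/M)t}$.

Partition $\{p>0\}$ into finitely many sets $E$, on each of which $|p-c|\le\delta$ for a constant $c=c(E)>0$. With $B'=c\Op(w_1)$ we have
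\begin{align*}
1_E\,\sigma(B_1)-\sigma(B')1_E&=(I+B')^{-1}(1_EB_1-B'1_E)(I+B_1)^{-1},\\
1_EB_1-B'1_E&=1_E\sqrt p\,[\Op(w_1),\sqrt p]+1_E(p-c)\Op(w_1)+c\,[1_E,\Op(w_1)].
\end{align*}
By \eqref{eq:comm}, it follows that
\[
\norm{1_E\,\sigma(B_1)-1_E\Op(\sigma(cw_1))}_2\le\delta|E|^{1/2}\norm{\check w_1}_2+o(N(t)^{1/2}).
\]
Replacing $c$ by $p(u)$ in the second kernel costs at most another $\delta|E|^{1/2}\norm{\check w_1}_2$. Sum the squares over $E$. For fixed $M$ we have $\norm{\check w_1}_2^2=O(N(t))$, and $\delta$ is arbitrary. Hence the kernel of $\sigma(B_1)$ differs from $[\sigma(p(u)w_1)]^\vee(u-u')$ by $o(N(t)^{1/2})$ in $L^2$.

Finally, $0\le\sigma(ptW)-\sigma(pw_1)\le\min(1,C\sigma(w_2))$. So replacing $w_1$ by $tW$ has squared cost at most $CM^{-\gamma/2}N(t)$, by \eqref{eq:trunc}. Letting $t\to\infty$ and then $M\to\infty$ proves \eqref{eq:frozen}. Equation \eqref{eq:norm} follows from Plancherel's theorem, \eqref{eq:rv} and dominated convergence.

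\emph{Step 3: linearizing $h$.} By \eqref{eq:frozen} for $q$ and a change of variables, the second kernel in \eqref{eq:inner}, evaluated at $(u,u+v)$, is within $o(N(t)^{1/2})$ in $L^2$ of
\[
\kappa_{tq(h(u))}\big(h(u+v)-h(u)\big)\sqrt{J(u)J(u+v)}.
\]
We compare this with $J(u)\kappa_{tq(h(u))}(Dh(u)v)$. Fix $u$ with $p(u)>0$ and put $\Phi(y)=h(u+Dh(u)^{-1}y)-h(u)$. The squared $L^2(dv)$ distance between the two functions is
\[
J(u)\norm{(\kappa_{tq(h(u))}\circ\Phi)|\det D\Phi|^{1/2}-\kappa_{tq(h(u))}}_2^2.
\]
This is $o(N(t))$ under (A4). If $h$ is piecewise affine, then $\Phi$ is injective and equals the identity near $0$, so (A3) suffices. Since $q$ is bounded, the expression is also at most $CJ(u)N(t)$, and $\int_{p>0}J=\vol\{q>0\}<\infty$. By dominated convergence, its integral over $u$ is $o(N(t))$.

The Fourier transform of $v\mapsto J(u)\kappa_{tq(h(u))}(Dh(u)v)$ is $\sigma(tp(u)W_{Dh(u)})$. Thus \eqref{eq:inner}, \eqref{eq:frozen} and Plancherel's theorem give \eqref{eq:cross}. By the Cauchy--Schwarz inequality, the inner integral in \eqref{eq:cross} is at most $C(1+J(u))1_{p(u)>0}N(t)$.
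\end{proof}

\subsection{Proof of Lemma \ref{lem:angular}}\label{pf:angular}

\begin{proof}
We have $0\le y_i\le k$. Differentiating the logarithm of the integrand in \eqref{eq:as} gives
\begin{equation}\label{eq:abounds}
a_0(\xi)=|\xi|^{-k},\qquad|\partial_s\log a_s|\le2k^2,\qquad|\nabla\log a_s(\xi)|\le ke^{ks}/|\xi|.
\end{equation}
Write $\langle\xi\rangle=1+|\xi|$. For every $\delta>0$, it follows that
\begin{equation}\label{eq:Wbounds}
C_\delta^{-1}\langle\xi\rangle^{-k-\delta}\le W(\xi)\le C_\delta\langle\xi\rangle^{-k+\delta},\qquad|\nabla\log W(\xi)|\le C_\delta\langle\xi\rangle^{-1+\delta}.
\end{equation}

\emph{Condition (A1).} Take $\delta=1/2$. If $|\eta|\le\langle\xi\rangle^{1/2}/2$, the gradient bound gives $W(\xi+\eta)\le CW(\xi)$. Otherwise $W(\xi+\eta)\le C\le C\langle\eta\rangle^{2k+1}W(\xi)$.

\emph{Condition (A2).} Put $\tau_t=k^{-1}\log t$, $s=\tau_t^{1/3}$ and $W^t=\tau_t^{-2}a_s$. The function $W^t$ is homogeneous of degree $-k$. With $x=|\xi|^k$ we have $d\xi=v_k\,dx\,d\theta$, where $v_k$ is the volume of the unit ball. Therefore
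\[
\vol\{ctW^t>1\}=\norm{\sigma(ctW^t)}_2^2=c\,v_k\,t\tau_t^{-2}.
\]

On the shell $|\log|\xi|-\tau_t|\le\tau_t^{1/2}$ we have $|(\log|\xi|)^{1/3}-s|\le C\tau_t^{-1/6}$. So $W/W^t\to1$ uniformly there, by \eqref{eq:abounds}. The ball inside the shell has volume $v_kt\exp(-k\sqrt{\tau_t})$. Beyond the shell, both $W$ and $W^t$ are at most $\exp(-k\tau+2k^2\tau^{1/3})$, where $\tau=\log|\xi|$. In that region $tW$ and $tW^t$ therefore tend to zero uniformly, and their squares have integrals at most $t\exp(-(k-o(1))\sqrt{\tau_t})$. Both regions are negligible compared with $t\tau_t^{-2}$. Hence
\begin{equation}\label{eq:homog}
N(t)\sim v_kt\tau_t^{-2},\qquad\norm{\sigma(ctW)-\sigma(ctW^t)}_2^2=o(N(t))\quad(c>0).
\end{equation}
In particular, (A2) holds with $\gamma=1$.

\emph{Conditions (A3) and (A4).} Put $\rho=t^{1/k}$. Since $\nabla b_t=b_t(1-b_t)\nabla\log W$, \eqref{eq:Wbounds} gives
\[
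|\nabla b_t(\xi)|\le C_\delta\langle\xi\rangle^{-1+2\delta}\min\big\{\langle\xi\rangle/\rho,\ \rho/\langle\xi\rangle\big\}^k.
\]
Integrating and using Plancherel's theorem, we obtain
\begin{align*}
\norm{\,|v|\kappa_t}_2^2&\le\norm{\nabla b_t}_2^2\le t^{1+o(1)}\rho^{-2},\\
\norm{\,|v|\nabla\kappa_t}_2^2&\le C\big(\norm{b_t}_2^2+\norm{\,|\xi|\nabla b_t}_2^2\big)\le t^{1+o(1)}.
\end{align*}
Let $r=\rho^{-1/2}$. The first bound gives $\int_{|v|>r}\kappa_t^2\le t^{1+o(1)}/\rho=o(N(t))$, which proves (A3).

Now let $\Phi$ be as in (A4). For large $t$, the image of the ball of radius $2r$ contains the ball of radius $r$. Since $\Phi$ is injective, the region $|y|>2r$ contributes $o(N(t))$ to (A4). On $|y|\le2r$ we have $|\Phi(y)-y|\le Cr|y|$. There the maps $\Phi_\alpha=(1-\alpha)\mathrm{id}+\alpha\Phi$, $0\le\alpha\le1$, are injective with derivative $I+O(r)$. Thus
\[
|\kappa_t(\Phi(y))-\kappa_t(y)|\le Cr\int_0^1|\Phi_\alpha(y)|\,|\nabla\kappa_t(\Phi_\alpha(y))|\,d\alpha,
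\]
and the squared $L^2$ norm of the left side on this ball is at most $r^2t^{1+o(1)}=o(N(t))$. To justify the differentiation, first multiply $b_t$ by a smooth cutoff $\zeta(\xi/T)$ with $\zeta(0)=1$. The bound is uniform in $T$, and we let $T\to\infty$. As $\det D\Phi=1+O(r)$ on the ball, (A4) follows.

\emph{The limit.} We may now apply Proposition~\ref{prop:local}. Since $c_1=1$, both squared norms are asymptotic to $(2\pi)^{-k}N(t)$. For fixed $u$, \eqref{eq:homog} allows us to replace $W$ by $W^t$ in both factors of \eqref{eq:cross}. The identity
\[
\int_0^\infty\frac{a}{a+x}\,\frac{b}{b+x}\,dx=\Lambda(a,b)
\]
then shows that the inner integral equals
\[
N(t)\Big[p(u)\int_\Sph\Lambda\big(a_s,(a_s)_{Dh(u)}\big)d\theta+o(1)\Big].
\]
Dominated convergence finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

The logarithmic mean lies between the geometric mean and the maximum, so
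\begin{equation}\label{eq:Lambda}
\min(x,y)\le\Lambda(x,y)\le\sqrt{xy}.
\end{equation}
We need two lemmas on flags. Write $a_{s,F}$ for $a_s$ when $m$ is the point mass at $F$. In general, $a_s=\int a_{s,F}\,m(dF)$.

\begin{lemma}\label{lem:equivariant}
Let $A\in\GL_k$ and $F\in\Fl_k$. As $s\to\infty$,
\[
\norm{(a_{s,F})_A-a_{s,A^{-1}F}}_{L^1(\Sph)}\to0,\qquad\int_\Sph\sqrt{a_{s,F}\,a_{s,F'}}\,d\theta\to0\quad\text{for }F'\ne F.
\]
\end{lemma}

\begin{proof}
Let $O$ be orthogonal with flag $F$, and put $Y=\diag(e^{sy_i})$. Write $A^{-1}O=O'T$, with $O'$ orthogonal and $T$ upper triangular with positive diagonal. Then $O'$ has flag $A^{-1}F$, and $A^\top O=O'L$, where $L=T^{-\top}$ is lower triangular. Let $L_0$ be the diagonal part of $L$. The increments of $y$ are at least $1$, so
\[
A^\top OYz=O'Y(Y^{-1}LY)z,\qquad\norm{Y^{-1}LY-L_0}_{\op}\le Ce^{-s}.
\]
Conditionally on $y$, the total variation distance between this Gaussian vector and $O'YL_0z$ tends to zero. Up to a scalar, which does not affect directions, multiplication by $L_0$ shifts each increment of $sy$ by a constant. These increments are independent and uniform on intervals of length $s/k$, so their law changes by $O(1/s)$ in total variation. This proves the first claim.

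For the second, let $\xi=OYz$ and $v\in F_j\setminus F_{j-1}$, where $F_0=\{0\}$. Almost surely,
\[
\frac1s\log\frac{|\xi|}{|v\cdot\xi|}\longrightarrow y_k-y_j\in[k-j,\ k-j+1-1/k].
\]
These intervals are disjoint for different $j$. If $F\ne F'$, some $v$ has different indices $j$ in the two flags. The displayed function of the direction of $\xi$ then distinguishes the two laws with error probability tending to zero, so their Hellinger affinity tends to zero.
\end{proof}

\begin{lemma}\label{lem:converse}
Let $\nu_j$ be absolutely continuous probability measures on $\Sph$, on which $\GL_k$ acts by $\theta\mapsto A\theta/|A\theta|$. The matrices $A$ with $\norm{A\nu_j-\nu_j}_{\mathrm{TV}}\to0$ are contained in one closed amenable subgroup.
\end{lemma}

\begin{proof}
Almost surely, $k$ independent samples from $\nu_j$ are the columns of an invertible matrix. Let $m_j$ be the law of its flag. Then $\norm{Am_j-m_j}_{\mathrm{TV}}\le k\norm{A\nu_j-\nu_j}_{\mathrm{TV}}$. So a weak limit point of $(m_j)$ is fixed by all the matrices in question. Its stabilizer is closed, and is amenable by \eqref{eq:moore}.
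\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Let $A\in G$. Integrating the first claim of Lemma~\ref{lem:equivariant} against the invariant measure $m$ gives $\norm{(a_s)_A-a_s}_{L^1(\Sph)}\to0$. By \eqref{eq:Lambda}, $\int\Lambda(a_s,(a_s)_A)\,d\theta\to1$. Lemma~\ref{lem:angular} and bounded convergence show that $K_m$ encodes $G$.

Suppose that $G$ is maximal and that $\liminf\Delta_{\lambda,K_m}(\phi,h\circ\phi)=0$. By Lemma~\ref{lem:angular} and \eqref{eq:Lambda}, there is a sequence $s_j\to\infty$ along which the Hellinger affinity of $a_{s_j}$ and $(a_{s_j})_{Dh(U)}$ tends to $1$ almost surely. Thus $Dh(U)$ almost surely lies in
\[
H=\big\{A:\ \norm{(a_{s_j})_A-a_{s_j}}_{L^1(\Sph)}\to0\big\}\supset G.
\]
By Lemma~\ref{lem:converse}, the transposes of the elements of $H$ lie in a closed amenable group. The same is then true of $H$, and maximality gives $H=G$.
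\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
\emph{Step 1: a spectral gap.} The group $G_1=G\cap\SL_k(\R)$ is not amenable, because $G/G_1$ is abelian. Let $g_1,g_2,\dots$ be dense in $G_1$. Let $M_j$ be the self-adjoint contraction of $L^2(\R^k)$ that averages $f\circ g$ over the list $I,g_1^{\pm1},\dots,g_j^{\pm1}$.

Suppose that $\norm{M_j}_{\op}=1$ for all $j$. The list contains $I$, so $-1$ is not in the spectrum of $M_j$, and therefore $1$ is. Hence there are real unit vectors $f_j$ with $\norm{f_j\circ g_i-f_j}_2\le1/j$ for $i\le j$. Lemma~\ref{lem:converse}, applied to the directions of the laws $f_j^2\,dv$, then makes $G_1$ amenable, a contradiction. So $\norm{M_j}_{\op}<1$ for some $j$. A high power of $M_j$ provides a random $g\in G_1$, taking finitely many values, such that
\begin{equation}\label{eq:gap}
\E\int f(v)f(gv)\,dv\le\frac\varepsilon3\norm f_2^2\qquad\text{for all real }f\in L^2(\R^k).
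\end{equation}
For kernels satisfying (A1)--(A3), taking $f=\kappa_{tp(u)}$ and using Proposition~\ref{prop:local} proves the statement about linear maps made after the theorem.

\emph{Step 2: the random map.} Each $g\in\SL_k(\R)$ is a product of shears $u_i\mapsto u_i+cu_j$. Reduced modulo $1$, a shear is a measure-preserving bijection of $Q=[0,1)^k$. Composing these gives a measure-preserving bijection $f_g$ of $Q$ that is affine with derivative $g$ away from finitely many hyperplanes. Let $Z$ be the union of these hyperplanes over the finitely many values of $g$, together with $\partial Q$. Let $\beta_L$ be the volume of the set of points of $Q$ within $\ell_\infty$ distance $1/L$ of $Z$. Choose integers $L\ge2$ and $\ell$ such that $\beta_L$ and $1/\ell$ are at most $\varepsilon^2/9$.

Independently of $g$, draw $i$ uniformly from $\{1,\dots,\ell\}$, and divide $Q$ into cells of side $L^{-i}$. On each cell, let $h$ be a rescaled copy of
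\[
u\mapsto f_g\big((u+\vartheta)\bmod1\big),
\]
where the shifts $\vartheta$ are uniform on $Q$ and independent across cells. Then $h$ is a measure-preserving, piecewise affine $G$-reparametrization. Given $g$ and $i$, it has two properties.
\begin{enumerate}
\item[(a)] If $u,u'$ lie in different cells, then $h(u)$ and $h(u')$ are independent and uniform on these cells.
\item[(b)] If $u,u+v$ lie in one cell and $\norm v_\infty\le L^{-i-1}$, then $h(u+v)=h(u)+gv$ with probability at least $1-\beta_L$.
\end{enumerate}

\emph{Step 3: the estimate.} Let $r$ be the kernel of $R=R_{\lambda,\phi}$, viewed as an operator on $L^2(Q)$. Since $h(U)$ is uniform, $R_{\lambda,h\circ\phi}$ has kernel $r^h(u,u')=r(h(u),h(u'))$, and $\norm{r^h}_2=\norm r_2$. Hence
\[
\Delta_{\lambda,K}(\phi,h\circ\phi)=1-\langle r,r^h\rangle/\norm r_2^2.
\]
We split the integral $\langle r,r^h\rangle$ into four sets of pairs.

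First, take pairs in different cells. Let $\Pi$ be the projection onto functions that are constant on cells. By (a), the conditional mean of $r^h$ on these pairs is the kernel of $\Pi R\Pi$. Their expected contribution is therefore at most $\E\norm{\Pi R\Pi}_2^2\le L^{k\ell}\norm R_{\op}^2\le L^{k\ell}$.

Second, take pairs in one cell with $L^{-i-1}<\norm{u-u'}_\infty\le L^{-i}$. These ranges are disjoint for different $i$, so the expected integral of $r^2$ over such pairs is at most $\norm r_2^2/\ell$. By the Cauchy--Schwarz inequality, they contribute at most $\frac\varepsilon3\norm r_2^2$.

Third, take closer pairs in one cell for which the identity in (b) fails. The expected integral of $r^2$ over them is at most $\beta_L\norm r_2^2$, so they also contribute at most $\frac\varepsilon3\norm r_2^2$.

For the remaining pairs, extend $r$ by zero and put $f(v)=(\int r(u,u+v)^2du)^{1/2}$, so that $\norm f_2=\norm r_2$. Since $h$ preserves measure, their contribution is at most
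\[
\iint|r(u,u+v)|\,|r(h(u),h(u)+gv)|\,du\,dv\le\int f(v)f(gv)\,dv.
\]
By \eqref{eq:gap}, this has mean at most $\frac\varepsilon3\norm r_2^2$.

Altogether $\E\langle r,r^h\rangle\le\varepsilon\norm r_2^2+L^{k\ell}$, which is the stated bound with $C=L^{k\ell}$. If $K$ is universal, then $\mathcal T_\phi$ has infinite rank, so $\norm r_2\to\infty$ as $\lambda\to0$. If $K$ also encoded $G$, bounded convergence would give $\E\Delta_{\lambda,K}\to0$, contradicting the bound for $\varepsilon=1/2$. With part~1 and \eqref{eq:moore}, this proves the equivalence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flags}}\label{pf:flags}

\begin{proof}
Fix $A$, and let $a_s'$ be the average of $a_{s,F'}$ over $F'\in A^{-1}\mathcal F$. By Lemma~\ref{lem:equivariant}, $\norm{(a_s)_A-a_s'}_{L^1(\Sph)}\to0$. Put $\alpha=|\mathcal F\cap A^{-1}\mathcal F|/|\mathcal F|$. The common flags give $\int\min(a_s,a_s')\,d\theta\ge\alpha$. The second claim of Lemma~\ref{lem:equivariant} gives
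\[
\int\sqrt{a_sa_s'}\,d\theta\le\frac1{|\mathcal F|}\sum_{F\in\mathcal F}\ \sum_{F'\in A^{-1}\mathcal F}\int\sqrt{a_{s,F}\,a_{s,F'}}\,d\theta\longrightarrow\alpha.
\]
Both integrals change by $o(1)$ when $a_s'$ is replaced by $(a_s)_A$. By \eqref{eq:Lambda},
\[
\int\Lambda(a_s,(a_s)_A)\,d\theta\longrightarrow\alpha=\Prob(AF\in\mathcal F).
\]
The theorem follows from Lemma~\ref{lem:angular} and bounded convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:laplace}}\label{pf:laplace}

\begin{proof}
Here $W(\xi)=\prod_i2\beta/(\beta^2+\xi_i^2)$, which satisfies (A1). For $L\ge2$, let $\Xi_L$ be the set on which all $|\xi_i|\ge L$ and any two of the $|\xi_i|$ differ by a factor of at least $L$.

A dyadic box $\{2^{j_i}\le1+|\xi_i|<2^{j_i+1}\text{ for all }i\}$ with $\sum j_i=j$ has volume of order $2^j$, and $W$ is of order $4^{-j}$ on it. For $k\ge2$, only $O_L((1+j)^{k-2})$ such boxes meet the complement of $\Xi_L$. Hence
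\[
\vol\big(\{tW>1\}\setminus\Xi_L\big)=O_L\big(\sqrt t\,\log^{k-2}t\big),
\]
which also holds trivially for $k=1$. On $\Xi_L$ we have $W=(1+O(L^{-2}))(2\beta)^k\prod\xi_i^{-2}$. Integration in logarithmic coordinates gives
\[
\vol\Big\{\min_i|\xi_i|\ge1,\ \prod_i|\xi_i|<T\Big\}\sim\frac{2^k\,T\log^{k-1}T}{(k-1)!}.
\]
Letting $t\to\infty$ and then $L\to\infty$, we get $N(t)\sim c\sqrt t\log^{k-1}t$ for some $c>0$. Thus (A2) holds with $\gamma=1/2$. Integrating over level sets, with Potter's bound as in \eqref{eq:rv}, also gives
\begin{equation}\label{eq:walls}
\int_{\R^k\setminus\Xi_L}b_t^2\,d\xi=o(N(t)).
\end{equation}
The gradient of $\log W$ is bounded, and is $O(1/L)$ on $\Xi_L$. So $\norm{\nabla b_t}_2^2=o(N(t))$, and Plancherel's theorem gives (A3).

Fix $A$ with $J=|\det A|$, and put $B=A^{-\top}$. Divide $\Xi_L$ into $k!$ chambers according to the order of the $|\xi_i|$. By symmetry and \eqref{eq:walls}, the limit \eqref{eq:rv} holds on each chamber with an extra factor $1/k!$. In a given chamber, let $j(i)$ index the largest $|\xi_j|$ among those with $B_{ij}\neq0$. Then
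\[
(B\xi)_i=B_{i,j(i)}\,\xi_{j(i)}\,(1+O(1/L)).
\]

If $i\mapsto j(i)$ is a bijection, then $B$ is triangular after permuting rows and columns, and $\prod_i|B_{i,j(i)}|=1/J$. In that case $W_A=(1+O(1/L))JW$ on the chamber. Otherwise, choose a bijection $j'$ with all $B_{i,j'(i)}\ne0$, which exists because $B$ is invertible. Then $|\xi_{j(i)}|\ge|\xi_{j'(i)}|$ for all $i$, with a ratio of at least $L$ for some $i$. Hence $W_A\le CL^{-2}W$ on the chamber.

We count the chambers of the first kind. Let $V_r$ be the span of the axes of the $r$ largest coordinates. The smallest coordinate subspace containing $BV_r$ is spanned by the axes $i$ for which $j(i)$ is among those $r$ coordinates. Thus $j$ is a bijection exactly when $B$ maps the flag $(V_r)$ to a coordinate flag. The number of such chambers is $\ord(B)$, which equals $\ord(A)$ by taking orthogonal complements.

The complement of $\Xi_L$ is negligible, by \eqref{eq:walls} and the Cauchy--Schwarz inequality. Letting $t\to\infty$ and then $L\to\infty$, we obtain for every $c>0$
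\[
\frac1{N(t)}\int\sigma(ctW)\,\sigma(ctW_A)\,d\xi\longrightarrow\frac{\ord(A)}{2\,k!}\int_0^\infty\frac{\sigma(cx)\sigma(cJx)}{x^{3/2}}\,dx=\frac{\ord(A)}{k!}\,\frac\pi2\,\frac{\sqrt{cJ}}{1+\sqrt J}.
\]
Since $c_{1/2}=\pi/4$ and $\int\sqrt q=\int\sqrt{pJ}$, Proposition~\ref{prop:local} gives the formula. Finally, $4\sqrt J\le(1+\sqrt J)^2$ with equality only at $J=1$, and $\ord(A)=k!$ exactly when $A$ permutes the coordinate axes.
\end{proof}

\subsection{Proof of Theorem \ref{thm:growth}}\label{pf:growth}

\begin{proof}
For $x,y>0$, elementary calculus gives
\begin{equation}\label{eq:tanh}
\sup_{t>0}|\sigma(tx)-\sigma(ty)|=\tanh\big(\tfrac14|\log(x/y)|\big).
\end{equation}
If $e^{-L}W\le W_A\le e^LW$, then $e^{-L}\mathcal T_\phi\preceq\mathcal T_{A\phi}\preceq e^L\mathcal T_\phi$ for every $\phi$. Operator monotonicity and \eqref{eq:tanh} give $\varepsilon(K,A)\le\tanh(L/4)$.

For the reverse inequality, fix $t>0$ and a real $\eta\in C_c^\infty$. Let $U$ be uniform on a cube $Q$ containing the support of $\eta$, and take $\lambda=1/(t|Q|)$. With inner products in $L^2(Q,du)$,
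\[
\inprod{\eta,(I-R_{\lambda,\phi})\eta}=\sup_{f\in L^2(Q)}\Big\{2\inprod{\eta,f}-(2\pi)^{-k}\int(1+tW)|\hat f|^2\Big\}.
\]
Fourier transforms of test functions are dense in $L^2((1+tW)d\xi)$. So as $Q\uparrow\R^k$, the right side increases to $(2\pi)^{-k}\int|\hat\eta|^2/(1+tW)$. The same holds for $A\phi$ with $W_A$. Subtracting and optimizing over $\eta$ gives $\varepsilon(K,A)\ge\norm{\sigma(tW)-\sigma(tW_A)}_\infty$. The supremum over rational $t$, with \eqref{eq:tanh}, proves the formula.

Let $|g|$ be the word length with respect to $S$. The sets $S^j$ are symmetric, so left and right Haar measure give the same $\omega$. For $L>\omega$ and a centered Gaussian density $W^0$, put
\[
W=\int_Ge^{-L|g|}\,W^0_g\,dg,
\]
with right Haar measure. This function is positive, even and integrable. Since $(W^0_g)_A=W^0_{gA}$, we have $e^{-L}W\le W_A\le e^LW$ for $A\in S$. Letting $L\downarrow\omega$ proves the upper bound.

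Conversely, suppose that $e^{-L}W\le W_A\le e^LW$ for all $A\in S$. Then $W_g\ge e^{-jL}W$ for $g\in S^j$. Let $Z$ be the almost surely invertible matrix whose $k$ rows are independent with density proportional to $W$. Choose a compact $E\subset\GL_k$ with $\Prob(Z\in E)>0$. The rows of $Zg$ have density proportional to $W_g$, so
\[
\Prob(Zg\in E)\ge e^{-kjL}\,\Prob(Z\in E)\qquad(g\in S^j).
\]
For fixed $Z$, the set $\{g\in G:Zg\in E\}$ lies in a left translate of the compact set $E^{-1}E\cap G$. Integrating over $S^j$ with left Haar measure therefore gives $\mathrm{Haar}(S^j)\le Ce^{kjL}$. Hence $L\ge\omega/k$, which proves the lower bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor:est}}\label{pf:est}

\begin{proof}
Theorem~2 of \citet{ukp}, whose proof concerns the Hilbert--Schmidt expression, states that for a bounded kernel
\[
\|\hat R_{\lambda,\phi}-\hat R_{\lambda,\psi}\|_2^2-\norm{R_{\lambda,\phi}-R_{\lambda,\psi}}_2^2=O_P(\lambda^{-3}n^{-1/2}),
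\]
uniformly in $\lambda\le1$. For $\lambda=\lambda_n$ this is $o_P(1)$. Apply it also with $\psi$ replaced by a constant representation, whose population and empirical operators have Hilbert--Schmidt norm at most $1$. This gives
\[
\big|\,\|\hat R_{\lambda_n,\phi}\|_2-\norm{R_{\lambda_n,\phi}}_2\big|\le2+o_P(1),
\]
and the same holds for $\psi$. The population norms tend to infinity, so the ratio of the two denominators tends to $1$ in probability, and the claim follows.
\end{proof}

\end{document}
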